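# Time-averaged MSD of Brownian motion: a closed formula at every lag time and uniform asymptotics at small lags

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the time-averaged mean-square displacement (TAMSD) of a one-dimensional Brownian trajectory of unit duration. For every lag time $0<t<1$, we show that the inverse square of its Laplace transform is a product of two Wronskians, that is, of two finite sums of exponentials with explicit coefficients. This gives the constant in the small $z$ asymptotics of the probability density $p_t(z)$, as a finite product when $1/t$ is not an integer. As $t\to0$, we obtain approximations whose relative error vanishes uniformly, over the whole positive semi-axis for the Laplace transform and over $0<z\le Bt$, with any fixed $B$, for the density. They involve the constant $e^{-7\zeta(3)/\pi^2}$ and a crossover at $z\sim t^2$ described by Euler's product.

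## 1. Introduction

A single-particle tracking experiment often provides only one trajectory of a tracer, so that the diffusion coefficient has to be estimated from a time average. For a trajectory $X(u)$ of unit duration, the usual choice is the TAMSD at a lag time $t$,

$$\chi_t=\frac1{1-t}\int_0^{1-t}\big(X(u+t)-X(u)\big)^2du .\tag{1}$$

The reliability of the estimate is governed by the probability density $p_t(z)$ of $\chi_t$, or equivalently by its Laplace transform $\varphi_t(s)=\langle e^{-s\chi_t}\rangle$.

For discretely sampled trajectories, Qian *et al.* computed the variance of the TAMSD [1]. Grebenkov studied its distribution through a matrix representation and proposed a fit by a generalized Gamma distribution (GGD) [2]. Later works gave series representations and tail bounds in terms of the eigenvalues of a covariance matrix [3, 4].

In continuous time, $\chi_t$ is proportional to the squared $L_2$ norm of the Slepian process [5]. Its exact small-ball asymptotics were found by Nikitin and Orsingher for $t=1/2$ [6] and by Nazarov for $t\ge1/2$ [7], while Gao and Li studied small balls for Slepian fields with arbitrary windows [8]. The limit $t\to0$ with $st^2$ fixed is covered by the Kac–Akhiezer formula [9], whose remainder was expressed as a Fredholm determinant by Basor and Chen [10]. Large deviations of Gaussian quadratic functionals on this scale were treated in [11, 12].

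The closest work is that of Andreanov and Grebenkov [13], who mapped the problem onto two chains of harmonic oscillators. They obtained $\varphi_t(s)$ explicitly for $t\ge1/3$ and $t=1/4$. For other lags, their formula contains the determinant of a matrix of size of order $1/t$, in which no simplifying structure was found. They identified the form of the small $z$ behavior of $p_t(z)$ and fitted its prefactor numerically. Their analysis of the limit $t\to0$ was an expansion to second order in $s$.

In this paper, we evaluate the Laplace transform for all lag times (Theorem 1 in Sect. 2). Section 3 presents three consequences. Theorem 2 gives the prefactor of the small $z$ asymptotics for every $t$. Theorem 3 approximates $\varphi_t(s)$ as $t\to0$, uniformly in $s\ge0$. Theorem 4 does the same for $p_t(z)$, from $z=0$ up to any fixed multiple of the mean value $t$. The proofs are given in the appendices.

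## 2. Theoretical results

Let $X$ be standard Brownian motion and $0<t<1$. We write

$$\frac1t=m+\rho,\qquad L=m-1+\rho,\qquad \ell=m+1-\rho,\qquad N=2m-1,\qquad \gamma^2=\frac{2st^2}{1-t},$$

where $m$ is an integer and $0\le\rho<1$. Measuring time in units of the lag, one has

$$\varphi_t(s)=\Big\langle\exp\Big(-\frac{\gamma^2}2\int_0^L(X(u+1)-X(u))^2du\Big)\Big\rangle=D_t(\gamma)^{-1/2},\qquad D_t(\gamma)=\det(I+\gamma^2\mathcal K).\tag{2}$$

Here $\mathcal K$ is the operator on $L_2[0,L]$ with kernel $\max\{1-|u-v|,0\}$. Since $\|\mathcal K\|\le1$, Eq. (2) holds for all $\gamma^2>-1$.

### 2.1. Case of an arbitrary lag time

As in [13], we cut the trajectory into a chain of $m+1$ pieces of duration $\rho$ and a chain of $m$ pieces of duration $1-\rho$. Shepp used such a cut earlier for a first-passage problem [14]. We label the oscillating modes of both chains by one index $a=1,\dots,N$:

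$$r_a=\lceil a/2\rceil,\qquad (n_a,\tau_a)=\begin{cases}(m+1,\ \rho),&a\text{ odd},\\ (m,\ 1-\rho),&a\text{ even},\end{cases}$$

$$x_a=\sin\frac{\pi r_a}{2n_a},\qquad \xi_a=(-1)^ax_a,\qquad \beta_a=\gamma\tau_ax_a .$$

The two spectra interlace, so that $0<x_1<\dots<x_N<1$. We also set

$$f_0(y)=\gamma\ell+y,\qquad f_a(y)=\begin{cases}\cosh(\beta_a+\xi_ay),&r_a\text{ odd},\\ \sinh(\beta_a+\xi_ay),&r_a\text{ even}.\end{cases}$$

We denote by $\mathrm{Wr}$ the Wronskian at $y=0$. For $\sigma\in\{\pm1\}^N$, let $\Delta(\sigma\xi)=\prod_{a<b}(\sigma_b\xi_b-\sigma_a\xi_a)$.

**Theorem 1.** *For every $t\in(0,1)$ and every complex $\gamma$,*

$$D_t(\gamma)=(-1)^mC_m\,\mathrm{Wr}(f_1,\dots,f_N)\,\mathrm{Wr}(f_0,f_1,\dots,f_N),\qquad C_m=\frac{2^{N^2}}{(m+1)^m\,m^{m-1}}.\tag{3}$$

*Equivalently, $D_t=\kappa_m\Sigma_1\Sigma_0$, where $\kappa_m=8^{-N}\sqrt{m(m+1)}\,C_m$ and*

$$\Sigma_1=\sum_\sigma\Delta(\sigma\xi)\prod_{a}\sigma_a^{r_a+1}e^{\sigma_a\beta_a},\qquad
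\Sigma_0=\sum_\sigma\Big(\gamma\ell-\sum_a\frac{\sigma_a}{\xi_a}\Big)\Delta(\sigma\xi)\prod_a\sigma_a^{r_a}e^{\sigma_a\beta_a}.\tag{4}$$

The proof (Appendix A) rests on two observations. First, time reversal splits the Gaussian integral of [13] into two independent ones. Second, the normal modes of *both* chains are given by the values of one and the same polynomial at the points $x_a^2$, which turns each integral into a Hankel determinant. Wronskians of hyperbolic functions, and their relation to the Cauchy matrices used in Appendix B, are familiar from soliton theory [15].

The proof also shows that $D_t/\prod_a\cosh^2\beta_a=c_0+c_1\gamma$, where $c_0$ and $c_1$ are polynomials in the variables $\tanh\beta_a$ with nonnegative coefficients (see Eq. (A.6)). A representation of this form was conjectured for general $t$ in Appendix C.3 of [13].

### 2.2. Case $t>\frac13$

Let $\alpha_a=\tanh\beta_a$. For $m=1$, Eq. (3) reads $D_t=(1+\gamma\ell\alpha_1/\sqrt2)\cosh^2\beta_1$, which is Eq. (8) of [13]. For $m=2$, it gives

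$$\frac{9D_t}{\prod_a\cosh^2\beta_a}=\big(\sqrt3+\alpha_1\alpha_3+2\sqrt2\,\alpha_2\alpha_3\big)\Big[3\sqrt3+\alpha_1\alpha_3+4\sqrt2\,\alpha_2\alpha_3+\gamma\ell\Big(2\sqrt3\,\alpha_1+\sqrt{\tfrac32}\,\alpha_2+\tfrac3{\sqrt2}\alpha_1\alpha_2\alpha_3\Big)\Big].$$

Expanding this product, one recovers the thirteen terms listed in Appendix A.3 of [13].

## 3. Discussion

### 3.1. Small $z$ asymptotic behavior

We introduce

$$\Lambda=2\sum_a\tau_ax_a=\rho\cot\frac\pi{4(m+1)}+(1-\rho)\cot\frac\pi{4m}-1,\qquad z_0=\frac{t^2\Lambda^2}{8(1-t)} .$$

**Theorem 2.** *For each fixed $t\in(0,1)$, one has $D_t(\gamma)\sim c(t)\,\gamma e^{\gamma\Lambda}$ as $\gamma\to\infty$, with $c(t)>0$, and*

$$p_t(z)\sim\sqrt{\frac{\Lambda}{4\pi c(t)}}\;\frac{e^{-z_0/z}}z\qquad(z\to0).\tag{5}$$

*If $1/t$ is not an integer, then*

$$c(t)=\frac{\ell\,\Pi_m}{2m(m+1)},\qquad \Pi_m=\prod_{a,b=1}^N(x_a+x_b)^{(-1)^{a+b+1}}.\tag{6}$$

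*If $t=1/m$, then $c(t)=\kappa_m\ell\prod_{i=0}^1\big[\sum^*_\sigma\Delta(\sigma\xi)\prod_a\sigma_a^{r_a+i}\big]$, where $\sum^*$ is restricted to $\sigma_a=1$ for all even $a$.*

This is proved in Appendices B.1 and D. The exponent $z_0$ and the power $z^{-1}$ were found in [13], and the new element is the value of $c(t)$. The coefficient $c_1(t)$ of that paper equals $t\,c(t)$, and the factor $2\pi$ in its Eq. (24) should read $4\pi$.

Integrating Eq. (5), we get the small-ball asymptotics of the Slepian process on an interval of any length $L>0$:

$$\mathbb P\Big\{\int_0^L(X(u+1)-X(u))^2du\le\varepsilon^2\Big\}\sim\frac{4\varepsilon^2}{\sqrt{\pi c(t)\Lambda^3}}\,e^{-\Lambda^2/(8\varepsilon^2)}\qquad(\varepsilon\to0),$$

where $t=1/(L+1)$. For $L=1$, the prefactor is $4\sqrt{2/\pi}\,\varepsilon^2$, in agreement with [6, 7].

### 3.2. Limiting case $t\to0$

The sums (4) become long at small lags, but their product can then be replaced by the much simpler expression

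$$P_t(\gamma)=\prod_{a=1}^N\Big(1+\frac{\sinh^2(\gamma x_a)}{x_a^2}\Big)^{\tau_a},\tag{7}$$

multiplied by a function of $\gamma$ alone. To define this function, let

$$\varsigma(\omega)=\frac{\sin(\omega/2)}{\omega/2},\qquad \psi(\omega)=\ln\big(1+\gamma^2\varsigma^2(\omega)\big),\qquad k(x)=\frac1{2\pi}\int_{\mathbb R}\psi(\omega)e^{-i\omega x}d\omega,$$

$$R(\gamma)=\sqrt{1+\gamma^2}\,\cosh\gamma\;\exp\Big(-k(0)+\int_0^\infty x\,k^2(x)\,dx\Big).\tag{8}$$

Both $P_t$ and $R$ are positive functions of $\gamma^2>-1$. We also need

$$\mathcal E(y)=\prod_{r=1}^\infty\big(1-e^{-\pi ry}\big),\qquad c_*=e^{-7\zeta(3)/\pi^2}=0.42632\ldots$$

**Theorem 3.** *Fix $\theta\in(0,1)$ and $\varepsilon>0$. As $t\to0$,*

$$\varphi_t(s)=\frac{1+o(1)}{\sqrt{R(\gamma)P_t(\gamma)}}\qquad\text{uniformly in }\gamma^2\in[-\theta,\infty),\tag{9}$$

$$D_t(\gamma)=c_*\,\gamma t\,e^{\gamma\Lambda}\,\mathcal E^2(\gamma t)\,(1+o(1))\qquad\text{uniformly in }\gamma\ge\varepsilon/t .\tag{10}$$

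*The function $R$ is continuous in $\gamma^2>-1$, and $R(\gamma)\sim c_*\gamma$ as $\gamma\to\infty$.*

The proof occupies Appendices B.2–B.4 and C. Letting $\gamma\to\infty$ in Eq. (10), we obtain $c(t)\sim c_*t$ as $t\to0$, whether or not $1/t$ is an integer. The number $0.213$ in the fit $c_1(t)\simeq2t^2(0.213-\dots)$ of [13] is therefore

$$\tfrac12e^{-7\zeta(3)/\pi^2}=0.21316\ldots$$

### 3.3. Shape of the density at small lags

Theorem 3 leads to a saddle-point formula in the spirit of Daniels [16]. Let $\Phi(s)=\frac12\ln P_t(\gamma)$, which is a finite sum of elementary functions.

**Theorem 4.** *Fix $B>0$. For all small $t$ and all $z\in(0,Bt]$, the equation $\Phi'(s)=z$ has a unique solution with $\gamma^2>-1$. At this solution, as $t\to0$,*

$$p_t(z)=\frac{e^{sz-\Phi(s)}}{\sqrt{2\pi R(\gamma)\,|\Phi''(s)|}}\,(1+o(1))\qquad\text{uniformly in }0<z\le Bt .\tag{11}$$

*Moreover,*

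$$p_t(z)=\frac{e^{-z_0/z}}{\pi\sqrt{c_*}\;t\,z\;\mathcal E\big(2t^2/(\pi z)\big)}\,(1+o(1))\qquad\text{uniformly in }0<z\le Bt^2 .\tag{12}$$

The proof is in Appendix D. The single expression (11) covers the Gaussian peak around $z=t$, the large deviations on both sides of it, and the entire left tail. Equation (12) shows that the small $z$ law (5) is accurate for $z\ll t^2$ and needs a correction factor once $z$ is of order $t^2$.

### 3.4. Relation to earlier approximations

At fixed $\gamma$, Eq. (9) reduces to the Kac–Akhiezer formula. The latter cannot hold uniformly in $\gamma$, because it makes $\ln D_t$ an affine function of $L$, whereas $\Lambda$ is not affine in $L$.

The moment-matched GGD of [13] decays at the origin as $e^{-a/z}$, with $a\to57/320\approx0.178$ as $t\to0$. Since $z_0\to2/\pi^2\approx0.203$, its ratio to the true density is unbounded near $z=0$ at small lags, in contrast to Eq. (11).

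## Conclusion

We have evaluated the Laplace transform of the TAMSD of Brownian motion at every lag time. The formula determines the small-ball constant of the Slepian process on any interval. At small lags, it yields an approximation of the density with vanishing relative error on $0<z\le Bt$. We have not obtained a rate for the uniform errors in Theorems 3 and 4, and Theorem 4 does not cover the far right tail $z/t\to\infty$.

## Appendix A. Computation of the Laplace transform

By analyticity in $\gamma$ and continuity in $\rho$, we may assume $\gamma>0$ and $0<\rho<1$. We put $\lambda_a=x_a^2$, $\lambda_0=0$, $(F_0,G_0)=(\gamma\ell,1)$ and

$$(F_a,G_a)=\begin{cases}(\cosh\beta_a,\ x_a\sinh\beta_a),&r_a\text{ odd},\\(\sinh\beta_a,\ x_a\cosh\beta_a),&r_a\text{ even}.\end{cases}$$

Unless indicated otherwise, $a$ runs from $1$ to $N$.

### A.1. Reduction to two Hankel determinants

Let $y_j=X(j)$ and $y_j'=X(j+\rho)$ for $j=0,\dots,m$, with $y_0=0$. The pieces of the first chain go from $y_j$ to $y'_j$, and those of the second chain go from $y'_j$ to $y_{j+1}$. Given these endpoints, the pieces are independent Brownian bridges. The functional in Eq. (2) couples only neighbors within a chain.

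For a chain of $n$ pieces, the coupling is diagonalized by the orthonormal vectors

$$e_0(j)=n^{-1/2},\qquad e_r(j)=\sqrt{2/n}\,\cos\big(\pi r(j+\tfrac12)/n\big)\qquad(0\le j<n,\ 0<r<n).$$

The mode $r=0$ is free, and the mode $(r,n)=(r_a,n_a)$ is an oscillator of frequency $2\gamma x_a$. Hence $\varphi_t(s)$ is the integral, over the endpoints, of the product of two heat kernels and $N$ Mehler kernels

$$\Big(\frac{\gamma\lambda_a}{2\pi F_aG_a}\Big)^{1/2}\exp\Big(-\frac{\gamma x_a}2\big[(p+p')^2\tanh\beta_a+(p-p')^2\coth\beta_a\big]\Big),\tag{A.1}$$

where $p,p'$ are the end values of the mode. Up to this point, we have followed [13].

We now set $u_j=(y_j'+y_{m-j})/\sqrt2$ and $v_j=(y'_j-y_{m-j})/\sqrt2$. Since $e_r(n-1-j)=(-1)^re_r(j)$, the two end values of the mode $r$ in either chain are

$$(e_r\cdot(u+v))/\sqrt2\qquad\text{and}\qquad(-1)^r(e_r\cdot(u-v))/\sqrt2,$$

where the scalar product involves the first $n$ coordinates. Using the Chebyshev polynomials $U_{j-1}(1-2\sin^2\phi)=\sin(2j\phi)/\sin(2\phi)$, define

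$$\Theta_u(\lambda)=\sum_{j=1}^m(u_j-u_{j-1})\,U_{j-1}(1-2\lambda).$$

Summation by parts gives

$$(e_{r_a}\cdot u)^2=\frac{2(1-\lambda_a)}{n_a}\,\Theta_u^2(\lambda_a).$$

This holds for both chains, because the term $j=m$ vanishes at $\lambda_a$ when $n_a=m$. The exponents in (A.1) therefore add up to $-\frac12\sum_a[w_a\Theta_u^2(\lambda_a)+w_a'\Theta_v^2(\lambda_a)]$, with

$$w_a=\frac{4\gamma\lambda_a(1-\lambda_a)}{n_a}\frac{F_a}{G_a},\qquad w_a'=\frac{4\gamma(1-\lambda_a)}{n_a}\frac{G_a}{F_a}.$$

Let $\bar v_n$ be the mean of $v_0,\dots,v_{n-1}$. As integration variables we take the $m$ increments of $u$, the $m$ increments of $v$, and $\bar v_m$. The Jacobian is $\sqrt2$, since $u_m=v_m=y'_m/\sqrt2$. One has $\bar v_{m+1}-\bar v_m=\Theta_v(0)/(m(m+1))$, so the two free modes contribute

$$\frac{\sqrt2}{2\pi\sqrt{\rho(1-\rho)}}\int_{\mathbb R}\exp\Big(-\frac{(m+1)\bar v_{m+1}^2}\rho-\frac{m\bar v_m^2}{1-\rho}\Big)d\bar v_m=\frac{e^{-w_0'\Theta_v^2(0)/2}}{\sqrt{2\pi\ell}},\qquad w_0'=\frac2{m(m+1)\ell}.$$

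Integrating over the increments, we find

$$D_t=\ell\prod_a\frac{F_aG_a}{\gamma\lambda_a}\;\det H\,\det H',\tag{A.2}$$

where, for $0\le i,j<m$,

$$H_{ij}=\sum_{a=1}^Nw_aU_i(1-2\lambda_a)U_j(1-2\lambda_a),\qquad H'_{ij}=\sum_{a=0}^Nw'_aU_i(1-2\lambda_a)U_j(1-2\lambda_a).$$

### A.2. Evaluation of the determinants

We use the identity $\prod_{r=1}^{n-1}(\lambda-\sin^2\frac{\pi r}{2n})=(-4)^{1-n}U_{n-1}(1-2\lambda)$. At $\lambda=0$ and $\lambda=1$, it gives

$$\prod_{r=1}^{n-1}4\sin^2\frac{\pi r}{2n}=n,\qquad \prod_a\lambda_a=\prod_a(1-\lambda_a)=4^{-N}m(m+1).\tag{A.3}$$

At a zero $\cos2\phi$ of $U_{n-1}$, one has $|U_{n-1}'|=n/\sin^22\phi$ and $|U_n|=|U_{n-2}|=1$. Hence

$$\prod_{b\ne a,\ b-a\text{ even}}|\lambda_a-\lambda_b|=\frac{4^{1-n_a}n_a}{2\lambda_a(1-\lambda_a)},\qquad \prod_{b-a\text{ odd}}|\lambda_a-\lambda_b|=4^{n_a-2m}.\tag{A.4}$$

With $\Omega(\lambda)=\prod_a(\lambda-\lambda_a)$ and $\Omega_0(\lambda)=\lambda\Omega(\lambda)$, the weights become

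$$w_a=\frac{2\gamma\,4^{-N}}{|\Omega'(\lambda_a)|}\frac{F_a}{G_a}\quad(1\le a\le N),\qquad w_a'=\frac{2\gamma\,4^{-N}}{|\Omega_0'(\lambda_a)|}\frac{G_a}{F_a}\quad(0\le a\le N).$$

For a set $S$ of indices, let $\delta_S=\prod_{a<b\in S}(\lambda_b-\lambda_a)$, and let $\delta=\delta_{\{1,\dots,N\}}$. The Cauchy–Binet formula gives $\det H=4^{m(m-1)}\sum_{|S|=m}\delta_S^2\prod_{a\in S}w_a$. Moreover, $\delta_S^2/\prod_{a\in S}|\Omega'(\lambda_a)|=\delta_S\delta_{S^c}/\delta$. The same argument applies to $H'$, with the extra node $\lambda_0$. We obtain

$$\det H\prod_{a=1}^NG_a=\frac{(2\gamma)^mW_1}{4^{m^2}\delta},\qquad \det H'\prod_{a=0}^NF_a=\frac{(2\gamma)^mW_0}{4^{m^2}\delta\prod_a\lambda_a},\tag{A.5}$$

where, with complements taken in $\{i,\dots,N\}$,

$$W_i=\sum_{S\subset\{i,\dots,N\},\ |S|=m}\delta_S\,\delta_{S^c}\prod_{a\in S}F_a\prod_{a\in S^c}G_a\qquad(i=0,1).\tag{A.6}$$

Equations (A.3) and (A.4) give $\delta^2\prod_a\lambda_a^2=\prod_a\lambda_a^2|\Omega'(\lambda_a)|=4^{-N^2}2^{-N}(m+1)^mm^{m-1}$. Substituting (A.5) into (A.2), we get

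$$D_t=\frac{4^{m-2m^2}}{\delta^2\prod_a\lambda_a^2}\,W_1W_0=C_mW_1W_0.\tag{A.7}$$

For $0\le a\le N$, one has $f_a^{(2j)}(0)=\lambda_a^jF_a$ and $f_a^{(2j+1)}(0)=(-1)^a\lambda_a^jG_a$. Laplace expansion along the rows of odd derivatives therefore gives $\mathrm{Wr}(f_1,\dots,f_N)=W_1$ and $\mathrm{Wr}(f_0,\dots,f_N)=(-1)^mW_0$. This proves Eq. (3).

Finally, we write $f_a=\frac12\sum_{\sigma=\pm1}\sigma^{r_a+1}e^{\sigma(\beta_a+\xi_ay)}$ and use

$$\mathrm{Wr}(e^{k_1y},\dots,e^{k_Ny})=\Delta(k),\qquad \mathrm{Wr}(f_0,e^{k_1y},\dots,e^{k_Ny})=\Big(\gamma\ell-\sum_a\frac1{k_a}\Big)\Delta(k)\prod_ak_a .$$

The second identity follows by applying $\gamma\ell+\partial_{k_0}$ at $k_0=0$ to the Vandermonde determinant of $k_0,\dots,k_N$. Since $\prod_a\xi_a=(-1)^m2^{-N}\sqrt{m(m+1)}$, Eq. (4) follows. ∎

## Appendix B. Large $\gamma$ asymptotic behavior

### B.1. Fixed lag time

If $\rho>0$, all $\beta_a$ grow with $\gamma$, and the terms $\sigma\equiv1$ dominate in Eq. (4). Thus $c(t)=\kappa_m\ell\,\Delta^2(\xi)$.

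Now $\Delta^2(\xi)=\delta^2\prod_{a<b}(\xi_a+\xi_b)^{-2}$. The modulus $|\xi_a+\xi_b|$ equals $x_a+x_b$ for even $b-a$, and $|\lambda_a-\lambda_b|/(x_a+x_b)$ for odd $b-a$. By (A.4), $\Delta^2(\xi)=\delta^24^{2m(m-1)}\Pi_m\prod_a2x_a$. Using $\kappa_m=4^{-N}C_m\prod_ax_a$ together with (A.7) and (A.3), we find

$$\kappa_m\Delta^2(\xi)=\frac{\Pi_m}{2m(m+1)},\tag{B.1}$$

which proves Eq. (6).

If $\rho=0$, then $m\ge2$ and $\beta_a=0$ for odd $a$. The dominant terms are those of $\sum^*$, which gives the stated value of $c(t)$. To see that it is positive, note that $G_a$ vanishes for $\lceil m/2\rceil$ indices, and $F_a$ for $\lfloor m/2\rfloor$ other indices. Both numbers are at most $m-1$. So $W_1$ has a nonzero term in (A.6), and $W_0$ has a nonzero term containing $F_0$. These terms are of order $e^{\gamma\Lambda/2}$ and $\gamma e^{\gamma\Lambda/2}$, respectively, and all other terms are nonnegative.

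### B.2. Limit of $\Pi_m$

We show that

$$\Pi_m\to2c_*\qquad(m\to\infty).\tag{B.2}$$

Let $\Psi(\phi,\phi')=\ln(\sin\phi+\sin\phi')$. Then $-\ln\Pi_m$ is the double integral of $\Psi$ against the signed measure with atoms $(-1)^{a-1}$ at the points $\arcsin x_a$. This measure has total mass $1$. On $[0,\pi/2)$, its distribution function $\nu_m$ is the indicator of $\bigcup_{r=1}^m\big[\frac{\pi r}{2(m+1)},\frac{\pi r}{2m}\big)$. Integration by parts gives

$$-\ln\Pi_m=\Psi(\tfrac\pi2,\tfrac\pi2)-2\int\partial_\phi\Psi(\phi,\tfrac\pi2)\,\nu_m(\phi)\,d\phi+\iint\partial_\phi\partial_{\phi'}\Psi\;\nu_m(\phi)\nu_m(\phi')\,d\phi\,d\phi'.$$

The functions $\nu_m$ converge weakly to $2\phi/\pi$. One may pass to the limit, because $|\partial_\phi\partial_{\phi'}\Psi|\le1/(4\sin\phi\sin\phi')$ and $\int_0^\varepsilon\nu_m(\phi)\,d\phi/\phi\le2\varepsilon$ for all $m$ and $\varepsilon$. Hence $-\ln\Pi_m$ tends to the mean of $\Psi$ over $[0,\pi/2]^2$.

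The Fourier series of $\ln(2\sin\frac{\phi+\phi'}2)$ and $\ln(2\cos\frac{\phi-\phi'}2)$ give, in $L_2$,

$$\Psi=-\ln2+\sum_{n\text{ odd}}\frac{2\sin n\phi\,\sin n\phi'}n-\sum_{n\text{ even}}\frac{2\cos n\phi\,\cos n\phi'}n\qquad(n\ge1).$$

The mean is $-\ln2+\frac8{\pi^2}\sum_{n\text{ odd}}n^{-3}=-\ln2+7\zeta(3)/\pi^2$, which proves (B.2).

### B.3. Representation by an orthogonal matrix

Let $\mathbf V(\xi)$ be the $N\times N$ Vandermonde matrix with columns $(\xi_a^j)_{0\le j<N}$, and let $M^0=\mathbf V(\xi)^{-1}\mathbf V(-\xi)$. For any diagonal matrix $Z$, multilinearity in the columns gives

$$\sum_\sigma\Delta(\sigma\xi)\prod_{a:\,\sigma_a=-1}Z_{aa}=\det\big(\mathbf V(\xi)+\mathbf V(-\xi)Z\big)=\Delta(\xi)\det(I+M^0Z).\tag{B.3}$$

Since $\mathbf V(-\xi)=\mathrm{diag}((-1)^j)\mathbf V(\xi)$, one has $(M^0)^2=I$.

By Lagrange interpolation, $M^0_{ab}=\prod_{d\ne a}\frac{\xi_d+\xi_b}{\xi_d-\xi_a}$. Thus $(\xi_a+\xi_b)M^0_{ab}$ is a nonzero function of $a$ times a nonzero function of $b$. Also, $M^0_{aa}=(-1)^{a-1}\mu_a$ with $\mu_a>0$. A conjugation by a diagonal matrix, which leaves (B.3) unchanged, therefore turns $M^0$ into

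$$M_{ab}=-\frac{2\sqrt{x_a\mu_a\,x_b\mu_b}}{\xi_a+\xi_b}.$$

This matrix is symmetric and satisfies $M^2=I$, so it is orthogonal.

Let $E=\mathrm{diag}((-1)^{r_a})$, $q_a=e^{-2\beta_a}$, $Q=\mathrm{diag}(q_a)$ and $b_m=\sum_a(-1)^{a-1}/x_a$. Equations (4), (B.1) and (B.3) give

$$D_t=\frac{\Pi_m\,e^{\gamma\Lambda}}{2m(m+1)}\,\det(I-MEQ)\;(\gamma\ell+\partial_y)\Big[e^{b_my}\det\big(I+MEQ\,\mathrm{diag}(e^{2y/\xi_a})\big)\Big]_{y=0}.\tag{B.4}$$

We need some estimates on $M$. From (A.4),

$$\mu_a=\frac{1-\lambda_a}{2n_a}\,\big(2h(x_a)\big)^{\pm2},\qquad h(x)=\prod_b(x+x_b)^{(-1)^{b-1}},$$

with the plus sign for odd $a$. Concavity of the sine gives $x_a\ge r_a/n_a$ and $x_{2r}/x_{2r-1}\le1+1/m$. Pairing the indices $2r-1$ and $2r$, we get for $x\in[0,1]$

$$0\le(\ln h)'(x)\le b_m\le\sqrt2+\sum_{r<m}\frac1r,\qquad h(x)\le x+x_N\le2 .$$

By (A.3), $2h(0)=\sqrt{1+1/m}$. Two facts follow.

(i) One has $\mu_a\le8/m$. Along either chain, $m\mu_a$ is a product of two monotone sequences that are bounded uniformly in $m$.

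(ii) For fixed $a$ and $m\to\infty$, one has $b_mx_a\to0$, so that $\mu_a\sim1/(2m)$. For fixed $r$, one also has $x_{2r}/x_{2r-1}-1\sim1/m$. Hence $M_{2r-1,2r}^2\to1$.

### B.4. Case $\gamma t\ge\varepsilon$: proof of Eq. (10)

All estimates here are uniform in $\rho$ and in $\gamma\ge\varepsilon/t$. We denote the trace norm by $\|\cdot\|_1$ and use the standard inequalities [17]

$$|\det(I+A)|\le e^{\|A\|_1},\qquad|\det(I+A)-\det(I+A')|\le\|A-A'\|_1\,e^{1+\|A\|_1+\|A'\|_1}.\tag{B.5}$$

At least one chain has $\tau_a\ge1/2$. Let $\mathcal L$ be the set of its modes, and $\mathcal S$ the set of modes of the other chain. Then $q_a\le e^{-\varepsilon r_a/2}$ on $\mathcal L$, while $q_a\le1$ on $\mathcal S$.

Up to an overall sign, the block $M_{\mathcal{SS}}$ is the Gram matrix of the functions $\sqrt{\mu_a}\,g_a$, where $g_a(u)=\sqrt{2x_a}\,e^{-x_au}$ is a unit vector of $L_2(0,\infty)$. By (i), $\|M_{\mathcal{SS}}\|_1=\sum_{\mathcal S}\mu_a\le8$.

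*The derivative in (B.4) is negligible.* Let $Z=EQ\,\mathrm{diag}(e^{2y/\xi_a})$, with complex $|y|\le1/m$. Then $|Z_{aa}|\le e^4q_a$. Since $\|M\|=1$,

$$\|Z^{1/2}MZ^{1/2}\|_1\le e^4\Big(8+2\sum_{\mathcal L}q_a^{1/2}\Big)=O(1).\tag{B.6}$$

The square bracket in (B.4) is thus bounded on this disc, and Cauchy's estimate shows that its derivative at $y=0$ is $O(m)$. In comparison, $\gamma\ell\ge\varepsilon m^2$.

*The two determinants.* One has $\det(I\pm MEQ)=\det(I\pm T)$ with $T=EQ^{1/2}MQ^{1/2}$, and $\|T\|_1=O(1)$ as in (B.6). Fix an integer $J$ and let $\mathcal S'=\{a\in\mathcal S:r_a>J\}$. Define $T'$ by keeping only the following entries of $T$:

- the entries $(2r-1,2r)$ and $(2r,2r-1)$ with $r\le J$;
- the block $\mathcal S'\times\mathcal S'$.

By (ii) and the orthogonality of $M$, the entries discarded from the first $2J$ rows and columns have Euclidean norm $o(1)$. They form a matrix of rank at most $4J$, so its trace norm is also $o(1)$. The other discarded entries lie in rows or columns $a\in\mathcal L$ with $r_a>J$. Therefore

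$$\|T-T'\|_1\le o(1)+2\sum_{r>J}e^{-\varepsilon r/4}.\tag{B.7}$$

The $r$th $2\times2$ block of $I\pm T'$ has determinant

$$1-q_{2r-1}q_{2r}M^2_{2r-1,2r}=1-e^{-\pi r\gamma t}+o(1).$$

The block $\mathcal S'$ has determinant $\det(I+\Gamma)$ or $\det(I-\Gamma)$, where $\Gamma=\sum_{\mathcal S'}(-1)^{r_a}q_a\mu_a\pi_a$ and $\pi_a$ is the orthogonal projector onto $g_a$. Consecutive projectors are close:

$$\|\pi_{a+2}-\pi_a\|_1=2\,\frac{x_{a+2}-x_a}{x_{a+2}+x_a}\le\frac1{r_a}.$$

By (i) and the monotonicity of $q_a$ along a chain, the sequence $mq_a\mu_a$ on $\mathcal S'$ is bounded and has bounded total variation. Grouping consecutive terms of the alternating sum gives $\|\Gamma\|_1=O(m^{-1}\ln m)$. This block therefore contributes a factor $1+o(1)$.

Using (B.5) and (B.7), and letting first $m$ and then $J$ tend to infinity, we obtain

$$\det(I\pm MEQ)=\mathcal E(\gamma t)+o(1).$$

Since $\mathcal E(\gamma t)\ge\mathcal E(\varepsilon)>0$ and $\ell/(m(m+1))\sim t$, Eqs. (B.4) and (B.2) give Eq. (10). ∎

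## Appendix C. Small $\gamma t$ asymptotic behavior and matching

Throughout this appendix, $\gamma^2\ge-\theta$ and $t\le1/2$. Constants $C$ depend only on $\theta$.

### C.1. Bounds on the symbol

Let $\Xi=1+\gamma^2\varsigma^2$ and $A(\omega)=|\gamma|/\big((1+|\omega|)\sqrt{\Xi}\,\big)$. The function $\varsigma$ and its first three derivatives are $O(1/(1+|\omega|))$, and $|\gamma\varsigma|\le C\sqrt\Xi$. Hence $|\Xi'/\Xi|\le CA$ and $|\Xi''/\Xi|+|\Xi'''/\Xi|\le CA^2$. For $\psi=\ln\Xi$, this gives

$$|\psi'|\le CA,\qquad|\psi''|\le CA^2,\qquad|\psi'''|\le C(A^2+A^3).$$

From $A\le C|\gamma|/(1+|\omega|)$, we get $\int A^2\le C|\gamma|^2$. The same inequality gives $\int A^3\le C|\gamma|^2$ when $|\gamma|\le1$.

The last bound also holds for $\gamma>1$. Indeed, $A\le\pi/2$ on $[-\pi,\pi]$. For $\omega=2\pi j+u$ with $j\ne0$ and $|u|\le\pi$, one has $|\varsigma|\ge|u|/(C|j|)$, so this interval contributes at most

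$$C\Big(\frac\gamma{|j|}\Big)^3\int_{\mathbb R}\Big(1+\frac{\gamma^2u^2}{j^2}\Big)^{-3/2}du\le\frac{C\gamma^2}{j^2}.$$

Finally, $\int A^4\le C|\gamma|\int A^3$. We conclude that

$$\int|\psi'''|\,d\omega\le C|\gamma|^2,\qquad\int\big(\psi''^2+\psi'^4\big)d\omega\le C|\gamma|^3.\tag{C.1}$$

### C.2. Case of small $|\gamma|t$

We use the identity of Basor and Chen [10, Eqs. (1.3)–(1.6)], a continuous analogue of the Borodin–Okounkov formula. Let $K$ be a real even function with $\int(1+|x|)|K(x)|dx<\infty$. Assume that its Fourier transform $\hat K$ is integrable and that $\inf(1+\hat K)>0$. Let $k$ be the inverse Fourier transform of $\psi=\ln(1+\hat K)$, let $\tilde\psi(\omega)=2\int_0^\infty k(x)\sin\omega x\,dx$ be the Hilbert transform of $\psi$, and let $f$ be the inverse Fourier transform of $e^{-i\tilde\psi}-1$. The operator with kernel $K(u-v)$ then satisfies

$$\det(I+K)_{L_2[0,L]}=\exp\Big(Lk(0)+\int_0^\infty xk^2(x)\,dx\Big)\det(I-\mathcal H),$$

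where $\mathcal H$ acts on $L_2(L,\infty)$ with kernel $\int_0^\infty f(x+u)f(y+u)\,du$.

The hypotheses hold for $\hat K=\gamma^2\varsigma^2$. Since $f$ is real, $\mathcal H\ge0$. Plancherel's theorem gives

$$\mathrm{tr}\,\mathcal H=\int_L^\infty(x-L)f^2dx\le\frac1{L^3}\int_{\mathbb R}x^4f^2dx=\frac1{2\pi L^3}\int\big(\tilde\psi''^2+\tilde\psi'^4\big)d\omega\le C|\gamma t|^3 .$$

In the last step, we used (C.1) and the boundedness of the Hilbert transform on $L_2$ and $L_4$. For small $|\gamma|t$, it follows that

$$\ln D_t=Lk(0)+\int_0^\infty xk^2(x)\,dx+O(|\gamma t|^3).\tag{C.2}$$

We turn to $P_t$. The product formula for the sine gives

$$1+\frac{\sinh^2(\gamma\sin\phi)}{\sin^2\phi}=\prod_{j\in\mathbb Z}\big(1+\gamma^2\varsigma^2(2\phi+2\pi j)\big).\tag{C.3}$$

Combining it with the Poisson summation formula, we get

$$\ln\big(\sqrt{1+\gamma^2}\cosh\gamma\big)+\sum_{r=1}^{n-1}\ln\Big(1+\frac{\sinh^2(\gamma\sin\frac{\pi r}{2n})}{\sin^2\frac{\pi r}{2n}}\Big)=\frac12\sum_{j\in\mathbb Z}\psi\Big(\frac{\pi j}n\Big)=n\sum_{j\in\mathbb Z}k(2nj).$$

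By (C.1), $|k(x)|\le C|\gamma|^2/|x|^3$, so the right-hand side is $nk(0)+O(|\gamma|^2/n^2)$. We add the relations for $n=m+1$ and $n=m$, with weights $\rho$ and $1-\rho$, and compare with (C.2). This shows that there is $\varepsilon_0>0$ such that

$$\Big|\ln\frac{D_t(\gamma)}{R(\gamma)P_t(\gamma)}\Big|\le C|\gamma t|^2\qquad(|\gamma|t\le\varepsilon_0).\tag{C.4}$$

In particular, $\ln R$ is a locally uniform limit of the continuous functions $\ln(D_t/P_t)$, so it is continuous.

### C.3. End of the proof of Theorem 3

Let $\gamma t\ge\varepsilon$. We write

$$1+\frac{\sinh^2\gamma x}{x^2}=\frac{e^{2\gamma x}}{4x^2}\Big[(1-e^{-2\gamma x})^2+4x^2e^{-2\gamma x}\Big].$$

One has $e^{-2\gamma x_a}\le e^{-\varepsilon r_a}$ for all $a$, and $e^{-2\gamma x_a}-e^{-\pi r_a\gamma t}\to0$ uniformly for fixed $a$. Together with (A.3), this yields $P_t=t\,e^{\gamma\Lambda}\mathcal E^2(\gamma t)(1+o(1))$. By Eq. (10),

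$$D_t/P_t=c_*\gamma\,(1+o(1))\qquad\text{uniformly in }\gamma\ge\varepsilon/t .\tag{C.5}$$

Now take $\varepsilon\le\varepsilon_0$, $t=\varepsilon/\gamma$ and $\gamma\to\infty$. Both (C.4) and (C.5) apply, so that $\limsup|\ln(R/(c_*\gamma))|\le C\varepsilon^2$. As $\varepsilon$ is arbitrary, $R\sim c_*\gamma$.

Consequently, $|\ln(D_t/(RP_t))|$ is at most $C\varepsilon^2$ for $|\gamma|t\le\varepsilon$, and it tends to zero uniformly for $\gamma t\ge\varepsilon$. Letting first $t$ and then $\varepsilon$ tend to zero proves Eq. (9). ∎

## Appendix D. Inversion of the Laplace transform

We use the classical method of exponential tilting, in a form that needs only real values of $s$.

**Lemma.** *Consider a sequence of parameters $(t,s,z,V)$, with $V>0$ and $\varphi_t(s)<\infty$, along which*

$$e^{uz/\sqrt V}\,\frac{\varphi_t(s+u/\sqrt V)}{\varphi_t(s)}\to e^{u^2/2}\qquad\text{for every }u\in\mathbb R.\tag{D.1}$$

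*Then $p_t(z)\sim\varphi_t(s)\,e^{sz}/\sqrt{2\pi V}$.*

*Proof.* By the Karhunen–Loève expansion, $\chi_t$ is a sum of squares of independent centered Gaussian variables. This remains true under the law tilted by $e^{-s\chi_t}/\varphi_t(s)$. Under that law, $Y=(\chi_t-z)/\sqrt V$ is therefore a constant plus $\sum_jd_j\mathcal N_j^2$, with $d_j\ge0$ and independent standard Gaussians $\mathcal N_j$.

By (D.1), the moment generating function of $Y$ converges on $\mathbb R$ to that of a standard Gaussian. So the law and all moments of $Y$ converge. The second and fourth cumulants give $2\sum d_j^2\to1$ and $\sum d_j^4\to0$. Eventually $\max d_j\le1/4$ and $\sum d_j^2\ge1/4$, and concavity of the logarithm gives

$$|\langle e^{iuY}\rangle|=\prod_j(1+4d_j^2u^2)^{-1/4}\le(1+u^2/4)^{-4\sum d_j^2}\le(1+u^2/4)^{-1}.$$

By Fourier inversion and dominated convergence, the density of $Y$ at zero tends to $(2\pi)^{-1/2}$. This density equals $\sqrt V\,e^{-sz}p_t(z)/\varphi_t(s)$. ∎

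### D.1. Proof of Eqs. (5) and (12)

By Appendix B.1, $\varphi_t(s)\sim(c(t)\gamma)^{-1/2}e^{-2\sqrt{z_0s}}$ as $s\to\infty$. For $z\to0$, we take $s=z_0/z^2$ and $V=z^3/(2z_0)$. The shift by $u/\sqrt V$ multiplies $s$ by $1+O(\sqrt z)$, and

$$2\sqrt{z_0(s+u/\sqrt V)}=2\sqrt{z_0s}+\frac{uz}{\sqrt V}-\frac{u^2}2+O(\sqrt z).$$

Hence (D.1) holds. Since $\gamma=4z_0/(\Lambda z)$, the Lemma gives Eq. (5).

For Eq. (12), take any sequence with $t\to0$ and $0<z\le Bt^2$, and choose $s$ and $V$ in the same way. Then $t\Lambda\to4/\pi$ and $z_0\to2/\pi^2$, so that $\gamma t\sim2t^2/(\pi z)$ stays away from zero. Equation (10) thus applies, with $c_*t\,\mathcal E^2(\gamma t)$ in place of $c(t)$. Away from zero, multiplying the argument of $\mathcal E$ by $1+o(1)$ multiplies its value by $1+o(1)$. The same computation therefore gives Eq. (12). ∎

### D.2. Proof of Eq. (11)

Write $\gamma^2=\alpha s$, with $\alpha=2t^2/(1-t)$. By (C.3),

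$$\Phi(s)=\frac12\sum_a\sum_{j\in\mathbb Z}\tau_a\ln(1+\alpha s\,\nu_{aj}),\qquad\nu_{aj}=\varsigma^2\Big(\frac{\pi r_a}{n_a}+2\pi j\Big)\in(0,1).$$

So $\Phi'$ decreases strictly to zero on $\gamma^2>-1$. At $\gamma^2=-\theta$, the quantity $\Phi'/t$ is a Riemann sum, up to a factor tending to $1$, and it converges to $\frac1{2\pi}\int_{\mathbb R}\varsigma^2/(1-\theta\varsigma^2)\,d\omega$. This integral diverges as $\theta\to1$, and we fix $\theta$ so that it exceeds $B$. For small $t$ and $0<z\le Bt$, the solution of $\Phi'(s)=z$ then exists, is unique, and satisfies $\gamma^2\ge-\theta$.

Take any sequence with $t\to0$ and $0<z\le Bt$, and put

$$V=-\Phi''(s),\qquad d_{aj}=\frac{\alpha\,\nu_{aj}}{(1+\gamma^2\nu_{aj})\sqrt V},\qquad\text{so that}\quad\frac12\sum_{a,j}\tau_ad_{aj}^2=1 .$$

One has $\nu_{a0}\ge4/\pi^2$ and $\sum_a\tau_a=L$. The terms with $j=0$ alone therefore give $V\ge L\alpha^2/\big(C(1+\gamma^2)^2\big)$, whence

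$$d_{aj}\le\frac\alpha{(1+\gamma^2)\sqrt V}=O(\sqrt t).$$

It follows that

$$\Phi\Big(s+\frac u{\sqrt V}\Big)-\Phi(s)=\frac12\sum_{a,j}\tau_a\ln(1+ud_{aj})=\frac{uz}{\sqrt V}-\frac{u^2}2+O(\sqrt t).$$

The same shift multiplies $1+\gamma^2$ by $1+O(\sqrt t)$. It changes $R$ by a factor $1+o(1)$, because $R/\sqrt{1+\gamma^2}$ is continuous, positive and has a positive limit at infinity. Equation (9), used with a slightly larger $\theta$, now gives (D.1). The Lemma and Eq. (9) then yield Eq. (11) along the sequence. Since the sequence is arbitrary, the convergence is uniform. ∎
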